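# Tight approximation bounds for separable adjustable robust optimization with discrete uncertainty and few linking constraints

Claude

*Autonomous unpublished manuscript*

We determine how well two-stage robust problems with mixed-integer recourse and an uncertain constraint matrix can be approximated when they consist of $n$ explicitly listed blocks tied by a fixed number $m$ of linking constraints. Errors are additive and are measured in units of the largest contribution of one block. They apply to the cost and to the linking constraints, or to the cost alone under a strict feasibility condition.

For budgeted uncertainty with budget $\Gamma$, we obtain error $\varepsilon\Gamma+O(\varepsilon^{-m})$ in time $2^{O(\varepsilon^{-m})}N^{O(1)}$, where $N$ is the input length. In polynomial time this gives error $O(\Gamma/(\log N)^{1/m}+\Gamma^{m/(m+1)})$. Under the Exponential Time Hypothesis, neither the exponent $\varepsilon^{-m}$ nor the term $\Gamma/(\log N)^{1/m}$ can be replaced by one of smaller order.

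For independent blocks with at most $R\ge2$ outcomes each, and $m\ge4$, the best error achievable in polynomial time is $\Theta(\min\{\sqrt R\,n^{1/2-3/(2m)},\,n^{1/2-1/m}\})$, unless P = NP.

*Key words:* two-stage robust optimization; discrete uncertainty; approximation scheme; Lagrangian decomposition; discrepancy; hardness of approximation

## 1. Introduction

Large planning problems often consist of many small units, such as items, customers or generators, that compete for a few shared resources. Each unit is configured *here and now*, its data are then revealed, and it is operated by a *wait-and-see* decision. We study problems of the form

$$\min\ \sum_{j=1}^n\big(c_j^\top x_j+d_j^\top y_j\big)\tag{1}$$

$$\text{s.t. }\sum_{j=1}^n\big(T_jx_j+H_j(\xi_j)\,y_j\big)\le f\tag{2}$$

$$x_j\in X_j,\quad y_j\in Y_j(x_j,\xi_j)\qquad j=1,\dots,n.\tag{3}$$

Here $X_j$ is a finite set of here-and-now *options* for block $j$, $\xi_j$ is the uncertain *outcome* of the block, and $Y_j$ is a bounded mixed-integer set. Constraints that involve a single block are part of (3). The $m$ rows of (2) are the *linking constraints*.

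For an option $a$ and an outcome $r$, collect the possible contributions of block $j$ to the cost and to the linking constraints in

$$W_j(a,r)=\big\{(c_j^\top a+d_j^\top y,\ T_ja+H_j(r)y):\ y\in Y_j(a,r)\big\}\subseteq\mathbb R^{m+1}.$$

The cost is coordinate $0$. For an uncertainty set $\Xi$, the adjustable robust problem is

$$v^*=\min_{x}\ \max_{\xi\in\Xi}\ \min\Big\{\sum_j w_{j0}:\ w_j\in W_j(x_j,\xi_j),\ \ \sum_jw_{ji}\le f_i\ \ (i=1,\dots,m)\Big\}.\tag{4}$$

**Assumption 1.** *The value $v^*$ is finite.*

Lefebvre et al. (2024) showed that Lagrangian duality moves discrete uncertainty from the constraints to the objective, and derived an exact branch-and-cut algorithm. Their test problem with an uncertain matrix, a multiple knapsack problem, has the form (4) with $m\le4$. They solve about 55% of their instances with $n=15$ items within an hour.

Without uncertainty, a large $n$ is no obstacle to approximation: one linear program and a rounding step give an error of $O(m)$ block contributions. We ask how much of this survives when an adversary acts between the two stages.

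**Related literature** Exact methods for two-stage robust problems with integer recourse include those of Kämmerling and Kurtz (2020), Subramanyam (2022) and Lefebvre et al. (2024). The general bounded problem is $\Sigma_3^p$-complete; see Goerigk et al. (2022), Grüne and Wulf (2025) and Poss et al. (2026). Kurtz (2024) gives guarantees for $K$-adaptability under objective uncertainty, and Kronqvist et al. (2023) give a conservative mixed-integer model. Both approaches still require the solution of a hard problem.

For static problems with budgeted cost uncertainty, Bertsimas and Sim (2003) enumerate one scalar, the dual price of the budget. Chassein et al. (2018) use duality to obtain compact models for two-stage selection with budgeted costs. Our first algorithm extends the enumeration idea to problem (4).

Error bounds for deterministic separable problems go back to Starr (1969) and Aubin and Ekeland (1976). Vujanic et al. (2016) apply them to large mixed-integer programs, and Brinkop et al. (2025) study integer programs with few constraints when small violations are allowed.

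The exponent $3/(2m)$ in our second result is known from the approximation of zonoids by sums of segments (Bourgain et al. 1989, Matoušek 1996, Siegel 2023). We follow the multiscale colouring strategy of the last two papers. Their covering argument counts hyperplanes that separate nearby points, and it does not apply to the value functions of general uncertain blocks. We replace it by an argument based on convexity.

We are not aware of earlier matching upper and lower approximation bounds for (4).

**Paper contribution** All results assume that $m$ is fixed and that the blocks are listed explicitly.

- In Section 2, we define the two uncertainty models and the error measure, and show when violations of the linking constraints can be removed.
- In Section 3, we move the uncertainty to a separable objective at a loss of $2(m+1)$. We prove that the price of the budget is a Lipschitz function of the multipliers, and that block value functions can be balanced for all multipliers at once.
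- In Section 4, we give an approximation scheme for budgeted uncertainty whose error does not depend on $n$ (Theorem 1). We also give a polynomial algorithm for independent uncertainty (Theorem 2).
- In Section 5, we prove that the running time of the scheme is optimal under the Exponential Time Hypothesis (Theorem 3). For $m\ge4$, we prove that the error of the second algorithm is optimal up to a constant factor unless P = NP (Theorem 4).

The two models behave very differently. With independent outcomes, polynomial time gives error $o(\sqrt n)$. With one budget constraint on the adversary, error $n^{0.99}$ is NP-hard to achieve, already for $m=1$.

## 2. Problem modeling

Throughout, $m\ge1$ is fixed, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $m$.

### 2.1. Uncertainty models

Block $j$ has outcomes $\Xi_j=\{0,\dots,R_j-1\}$, with $R_j\le R$.

**Assumption 2.** *Each $W_j(a,r)$ is a nonempty compact subset of $[-1,1]^{m+1}$. For each $(j,a,r)$, the input lists finitely many rational points of $W_j(a,r)$ that have the same convex hull as $W_j(a,r)$.*

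The bound on the coordinates is a choice of units. The lists can be obtained by enumeration when each block has a bounded number of binary and continuous variables. We write $N$ for the input length. Replacing $f_i$ by $\min\{f_i,n\}$ does not change the problem, so our algorithms may assume $f\in[-n,n]^m$. Also, $v^*\in[-n,n]$.

Under **independent uncertainty**, $\Xi=\prod_j\Xi_j$. Under **budgeted uncertainty**,

$$\Xi=\Big\{\xi\in\prod_j\Xi_j:\ \sum_jb_j(\xi_j)\le\Gamma\Big\},\tag{5}$$

where $b_j(0)=0$, and $\Gamma$ and all $b_j(r)$ with $r\ge1$ are positive integers. Both uncertainty sets in the experiments of Lefebvre et al. (2024) have the form (5). An outcome may change any coefficients of its block.

### 2.2. Approximate solutions

For a target cost $v$, let $f^v=(v,f)$ and define the *excess* of $x$ as

$$e(x,v)=\max_{\xi\in\Xi}\ \min_{w_j\in W_j(x_j,\xi_j)}\ \max_{0\le i\le m}\Big(\sum_jw_j-f^v\Big)_i .$$

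Then $e(x,v)\le0$ exactly when $x$ is feasible in every scenario with cost at most $v$. The excess is nonincreasing and 1-Lipschitz in $v$. We call $x$ a **$\delta$-solution** if $e(x,v^*)\le\delta$, and we say that an algorithm has **error** $\delta$ if it returns one.

We will use the following lemma several times. Set $m_0=2(m+1)$.

**Fact 1** (Shapley–Folkman; see Starr 1969). *Let $z\in\sum_j\operatorname{conv}S_j$, with $S_j\subseteq\mathbb R^d$. Then $z=\sum_jz_j$, where $z_j\in\operatorname{conv}S_j$ for all $j$ and $z_j\in S_j$ for all but at most $d$ indices. If $z$ is given by explicit convex combinations, such a representation is found in polynomial time by passing to a basic solution.*

An instance has **margin** $\sigma\in(0,1]$ if, for every $x$ and every $\xi\in\Xi$, some recourse leaves slack at least $\sigma n$ in each linking constraint. This is a quantitative form of complete recourse.

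**Proposition 1.** *In an instance with margin $\sigma$, every $\delta$-solution has worst-case cost at most $v^*+O((\delta+1)/\sigma)$, with no constraint violated.*

*Proof:* If $\sigma n<m_0$, the claim holds because all costs lie in $[-n,n]$. Otherwise fix $\xi$ and let $\alpha=(\delta+m_0)/(\delta+\sigma n)\le1$. Combine a recourse of excess at most $\delta$, with weight $1-\alpha$, and a recourse with slack $\sigma n$, with weight $\alpha$. The combination has slack at least $m_0$ and cost at most $v^*+\delta+2n\alpha$.

Apply Fact 1 and replace the at most $m+1$ exceptional terms by points of their sets. Each coordinate changes by at most $m_0$. The result is a feasible recourse with the stated cost. ∎

**Example 1.** In the multiple knapsack problem of Lefebvre et al. (2024), item $j$ is sent to one of $m$ knapsacks before its weight $\underline w_j+\xi_j\tilde w_j$ is known. It is then packed or discarded. With $e_a$ the $a$-th unit vector,

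$$W_j(a,r)=\{0,\ (-p_j,(\underline w_j+r\tilde w_j)e_a)\}.$$

Scale profits and weights to be at most one. If the capacity is then at least $\sigma n$, the empty packing shows that the instance has margin $\sigma$.

## 3. Theoretical development

### 3.1. Reformulation

Let $\Delta=\{\lambda\in\mathbb R^{m+1}_+:\sum_i\lambda_i=1\}$. Lipschitz constants on $\Delta$ refer to $\|\cdot\|_1$. The grid $\Delta_q=\Delta\cap q^{-1}\mathbb Z^{m+1}$ has at most $(q+1)^m$ points, and every $\lambda\in\Delta$ is within distance $(m+1)/q$ of it. Define

$$g_{jar}(\lambda)=\min_{w\in W_j(a,r)}\lambda^\top w,\qquad G_x(\lambda)=\max_{\xi\in\Xi}\sum_jg_{jx_j\xi_j}(\lambda),$$

$$D(x,v)=\max_{\lambda\in\Delta}\big\{G_x(\lambda)-\lambda^\top f^v\big\}.$$

Each $g_{jar}$ is concave and 1-Lipschitz, with values in $[-1,1]$.

**Lemma 1.** *For every $x$ and $v$, we have $D(x,v)\le e(x,v)\le D(x,v)+m_0$.*

*Proof:* Fix $\xi$. By the minimax theorem,

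$$\min_{w_j\in\operatorname{conv}W_j(x_j,\xi_j)}\ \max_i\Big(\sum_jw_j-f^v\Big)_i=\max_{\lambda\in\Delta}\Big\{\sum_jg_{jx_j\xi_j}(\lambda)-\lambda^\top f^v\Big\}.$$

Removing the convex hulls does not decrease the left side. By Fact 1, it increases it by at most $m_0$. Now maximize over $\xi$. ∎

The proof is constructive: once $\xi$ is revealed, a recourse of excess at most $D(x,v)+m_0$ can be computed in polynomial time.

**Remark 1.** The reformulation of Lefebvre et al. (2024) is exact and keeps the linking constraints in the recourse problem. Lemma 1 gives up $m_0$ in exchange for separability. We do not use their relaxation, in which $x$ is chosen after $\xi$, because its gap can be linear in $n$. For example, take binary options and independent binary outcomes, and charge one unit whenever $x_j\ne\xi_j$. The relaxation has value $0$, while $v^*=n$.

### 3.2. The price of the budget

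Consider the set (5). Let $\gamma_{jar}=g_{jar}-g_{ja0}$ be the adversary's gain from outcome $r$. For $\theta\ge0$, define

$$s_{ja}(\lambda,\theta)=\max_r\{\gamma_{jar}(\lambda)-\theta b_j(r)\}\in[0,2],$$

$$A_x(\lambda)=\sum_jg_{jx_j0}(\lambda),\qquad B_x(\lambda)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_js_{jx_j}(\lambda,\theta)\Big\}.\tag{6}$$

Let $\theta_x(\lambda)$ be the smallest minimizer in (6). In the static problem this price is a single number. Here it is a function of $\lambda$, and its regularity determines the cost of enumerating it.

**Lemma 2.** *For every $x$:*

*(i) $G_x\le A_x+B_x\le G_x+2$;*

*(ii) $B_x$ is $2\Gamma$-Lipschitz;*

*(iii) $\theta_x$ takes values in $[0,2]$ and is 2-Lipschitz.*

*Proof:* By linear programming duality,

$$B_x(\lambda)=\max\Big\{\sum_{j,r}\gamma_{jx_jr}(\lambda)z_{jr}:\ z\ge0,\ \ \sum_rz_{jr}=1\ \ \forall j,\ \ \sum_{j,r}b_j(r)z_{jr}\le\Gamma\Big\}.$$

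Restricting $z$ to be integral gives $G_x-A_x$. A basic solution has at most one fractional block. Resetting that block to outcome $0$ respects the budget and loses at most $2$. This proves (i).

Every feasible $z$ satisfies $\sum_j\sum_{r\ge1}z_{jr}\le\Gamma$. The gains are 2-Lipschitz and $\gamma_{ja0}=0$, which proves (ii).

For (iii), all $s_{ja}$ vanish when $\theta\ge2$, so $\theta_x\le2$. Let $\beta_j(\lambda,\theta)$ be the least weight $b_j(r)$ of a maximizer $r$ in $s_{jx_j}(\lambda,\theta)$. The objective in (6) is convex in $\theta$, with right derivative $\Gamma-\sum_j\beta_j(\lambda,\theta)$. Thus $\theta_x(\lambda)$ is the least $\theta\ge0$ at which this derivative is nonnegative.

Let $t=\|\lambda-\lambda'\|_1$ and $\theta'=\theta+2t$, and let $r$ be a maximizer of least weight at $(\lambda,\theta)$. If $b_j(r')>b_j(r)$, then, because the weights are integers,

$$\big[\gamma_{jx_jr'}(\lambda')-\theta'b_j(r')\big]-\big[\gamma_{jx_jr}(\lambda')-\theta'b_j(r)\big]\le2t-2t\big(b_j(r')-b_j(r)\big)\le0 .$$

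Hence $\beta_j(\lambda',\theta')\le\beta_j(\lambda,\theta)$ for all $j$. Taking $\theta=\theta_x(\lambda)$ gives $\theta_x(\lambda')\le\theta_x(\lambda)+2t$. The claim follows by symmetry. ∎

### 3.3. Balancing the block value functions

Under independent uncertainty, $G_x=\sum_j\bar g_{jx_j}$, where $\bar g_{ja}=\max_rg_{jar}$. These functions are in general neither convex nor concave.

Call a function $\varphi:\Delta\to[-1,1]$ **$R$-regular** if it is 1-Lipschitz and $\varphi=\varphi^+-\varphi^-$, where $\varphi^\pm$ are convex, $R$-Lipschitz and bounded by $R$ in absolute value. Each $\bar g_{ja}$ is $R$-regular, with

$$\varphi^+=\max_r\Big(-\sum_{r'\ne r}g_{jar'}\Big),\qquad\varphi^-=-\sum_rg_{jar}.$$

Half the difference of two $R$-regular functions is again $R$-regular.

In the next two lemmas, $\Pi\subset\Delta$ is a finite set on which the values of all $\varphi_j^\pm$ are given.

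**Lemma 3.** *Let $\varphi_1,\dots,\varphi_k$ be $R$-regular, let $\Phi=(\varphi_1,\dots,\varphi_k)$, and let $h\in(0,1]$. In time polynomial in the input and $1/h$, one can find a set $\Pi'\subseteq\Pi$ of size $O(h^{-m})$ such that every $\Phi(\lambda)$, $\lambda\in\Pi$, is within Euclidean distance*

$$O\Big(\sqrt{k\min\{Rh^3,h^2\}}\Big)$$

*of $\operatorname{conv}\Phi(\Pi')$.*

*Proof:* Consider the single convex function

$$\Psi(\lambda)=\|\lambda\|_2^2+\frac1{kR}\sum_j\big(\varphi_j^+(\lambda)+\varphi_j^-(\lambda)\big).$$

It is $O(1)$-Lipschitz, and the set $Z=\{(\lambda_1,\dots,\lambda_m,\Psi(\lambda)):\lambda\in\Pi\}$ lies in $[-3,3]^{m+1}$.

We first approximate $\operatorname{conv}Z$ by the construction of Bronshtein and Ivanov (1975), in its version for finite sets (Chan 2006). Take an $h$-net of the boundary of $[-5,5]^{m+1}$ with $O(h^{-m})$ points. For each net point, select a nearest point of $Z$. Let $\Pi'$ be the set of multipliers corresponding to the selected points.

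Let $u$ be a unit vector and let $z$ maximize $u^\top z$ over $Z$. The ray from $z$ in direction $u$ meets the boundary at distance at least $2$. Let $y$ be a net point within $h$ of that intersection, and let $z'$ be the point selected for $y$. Then $u^\top(y-z)\ge1$, and the component of $y-z$ orthogonal to $u$ has length at most $h$. Therefore

$$u^\top(y-z')\le\|y-z'\|_2\le\|y-z\|_2\le u^\top(y-z)+h^2/2 .$$

Thus $u^\top z'\ge u^\top z-h^2/2$. Since $u$ is arbitrary, every point of $Z$ is within $h^2/2$ of the convex hull of the selected points.

Now fix $\lambda\in\Pi$. There are convex weights $(\alpha_p)_{p\in\Pi'}$ such that $\lambda'=\sum_p\alpha_pp$ satisfies

$$\|\lambda-\lambda'\|_1=O(h^2),\qquad\sum_p\alpha_p\Psi(p)\le\Psi(\lambda)+h^2 .$$

Write $J(\varphi)=\sum_p\alpha_p\varphi(p)-\varphi(\lambda')$. This functional is linear and is nonnegative on convex functions. Since $\Psi$ is Lipschitz, $J(\Psi)=O(h^2)$. The same bound holds for each of the two convex parts of $\Psi$.

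The quadratic part gives $\sum_p\alpha_p\|p-\lambda'\|_2^2=O(h^2)$. Since $\varphi_j$ is 1-Lipschitz, it follows that $|J(\varphi_j)|=O(h)$ for each $j$. The other part gives

$$\sum_j|J(\varphi_j)|\le\sum_j\big(J(\varphi_j^+)+J(\varphi_j^-)\big)=O(kRh^2).$$

Together these yield $\sum_jJ(\varphi_j)^2=O(k\min\{Rh^3,h^2\})$. This bounds the squared distance from $\Phi(\lambda')$ to $\sum_p\alpha_p\Phi(p)$. Finally, $\|\Phi(\lambda)-\Phi(\lambda')\|_2=O(\sqrt k\,h^2)$, which is within the claimed bound. ∎

We combine Lemma 3 with the partial colouring theorem of Lovett and Meka (2015), in its deterministic form.

**Fact 2** (Levy et al. 2017, Theorem 1). *Let $k\ge16$, $u_1,\dots,u_M\in\mathbb R^k$ and $\chi^0\in[-1,1]^k$. Let $t_1,\dots,t_M\ge0$ satisfy $\sum_i\exp(-t_i^2/16)\le k/32$. One can compute in polynomial time a vector $\chi\in[-1,1]^k$, with at least $k/2$ coordinates in $\{-1,1\}$, such that $u_i^\top(\chi-\chi^0)\le Ct_i\|u_i\|_2$ for all $i$. Here $C$ is an absolute constant.*

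Define

$$E(k,R)=\min\big\{\sqrt R\,k^{1/2-3/(2m)},\ k^{1/2-1/m}\big\}.$$

For $m\ge4$ and $k\ge1$, this function is increasing in $k$, is at least one, and satisfies

$$2^{1/8}E(k,R)\le E(2k,R)\le2^{1/2}E(k,R).\tag{7}$$

**Lemma 4.** *Let $m\ge4$ and let $\varphi_1,\dots,\varphi_k$ be $R$-regular. One can compute in polynomial time signs $\chi\in\{-1,1\}^k$ such that $|\sum_j\chi_j\varphi_j(\lambda)|=O(E(k,R))$ for all $\lambda\in\Pi$.*

*Proof:* Start from $\chi=0$ and proceed in rounds. Suppose that $k'$ coordinates are still in $(-1,1)$, and let $\Phi$ collect the corresponding functions.

Apply Lemma 3 with $h=2^{-\ell}$ to obtain sets $\Pi_\ell$ of size at most $C_1 2^{\ell m}$, where $C_1\ge1$ is a constant. Assume $k'\ge128C_1$, and let $\ell_0\ge0$ be the largest integer with $C_12^{\ell_0m}\le k'/128$. Let $L$ be the least integer above $\ell_0$ with $2^{Lm}\ge|\Pi|$, and take $\Pi_L=\Pi$.

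Apply Fact 2 to the following vectors and their negatives:

- $\Phi(p)$ for $p\in\Pi_{\ell_0}$, with threshold $0$;
- $\Phi(p)$ minus its projection onto $\operatorname{conv}\Phi(\Pi_{\ell-1})$, for $\ell_0<\ell\le L$ and $p\in\Pi_\ell$, with threshold $t_\ell=4\sqrt{(m+1)(\ell-\ell_0)}$.

Its hypothesis holds because

$$2\cdot\frac{k'}{128}\sum_{i\ge0}2^{im}\exp(-(m+1)i)\le\frac{k'}{32}.$$

Let $z$ be the resulting change in $\chi$, and put $M_\ell=\max_{p\in\Pi_\ell}|z^\top\Phi(p)|$. Then $M_{\ell_0}=0$. The bound $M_{\ell-1}$ holds throughout $\operatorname{conv}\Phi(\Pi_{\ell-1})$, so Lemma 3 gives

$$M_\ell\le M_{\ell-1}+O\Big(t_\ell\sqrt{k'\min\{R\,2^{-3\ell},2^{-2\ell}\}}\Big).$$

The square root at least halves at each level, and $2^{-\ell_0}=\Theta((k')^{-1/m})$. Summing over $\ell$ gives $M_L=O(E(k',R))$.

Each round at least halves $k'$. By (7), the errors of all rounds sum to $O(E(k,R))$. The last $O(1)$ coordinates are rounded arbitrarily, at a cost of $O(1)$. ∎

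## 4. Approximation algorithms

### 4.1. Budgeted uncertainty: statement of the procedure

The adversary changes at most $\Gamma$ blocks, so ignoring the uncertainty already gives error $O(\Gamma)$. The aim is an error that is an arbitrarily small fraction of $\Gamma$.

Fix an integer $q\ge1$ and let $P=\Delta_q$. Call $p,p'\in P$ adjacent if $\|p-p'\|_1=2/q$. A **price table** is a map $\theta:P\to\{0,1/q,\dots,2\}$ whose values at adjacent points differ by at most $4/q$. By Lemma 2(iii), rounding $\theta_x$ up to a multiple of $1/q$ gives a price table.

The adjacency graph is connected. Choosing values along a spanning tree, as in Kolmogorov and Tikhomirov (1959), we can enumerate all tables from a list of

$$(2q+1)\,9^{|P|-1}=2^{O(q^m)}\tag{8}$$

candidates.

It is not enough to check the constraints at the grid points. The nominal term $A_x$ may have Lipschitz constant $n$, which can be much larger than $\Gamma$. We handle it through the functions

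$$\kappa_p(z)=\max_{\lambda\in\Delta}\big\{\lambda^\top z-2\Gamma\|\lambda-p\|_1\big\}=\min_{\|u\|_\infty\le2\Gamma}\Big\{p^\top u+\max_i(z-u)_i\Big\}.$$

The first expression shows that $\kappa_p$ is 1-Lipschitz for $\|\cdot\|_\infty$. The second follows from the minimax theorem, and shows that an upper bound on $\kappa_p$ can be written with linear constraints.

For a table $\theta$ and a target $v$, let $\mathcal L(\theta,v)$ be the following system in the variables $\mu,\eta\ge0$. The index $w$ runs over the listed points of $W_j(a,0)$.

$$\sum_a\mu_{ja}=1\quad\forall j,\qquad\sum_w\eta^p_{jaw}=\mu_{ja}\quad\forall j,a,p,\tag{9}$$

$$z^p=\sum_{j,a,w}\eta^p_{jaw}\,w,\qquad t^p=\sum_{j,a}\mu_{ja}\,s_{ja}(p,\theta_p)\qquad\forall p\in P,\tag{10}$$

$$\kappa_p(z^p-f^v)+\Gamma\theta_p+t^p\le2+\Gamma/q\qquad\forall p\in P.\tag{11}$$

A **configuration** of block $j$ is an option $a$ together with one listed point $w^p\in W_j(a,0)$ for each $p\in P$. Its **signature** is the vector $(w^p,s_{ja}(p,\theta_p))_{p\in P}$, of dimension $d=(m+2)|P|$.

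A solution of (9)–(10) expresses $(z^p,t^p)_p$ as a sum, over the blocks, of convex combinations of signatures. These combinations can be written with polynomially many terms. Indeed, for each $(j,a)$ with $\mu_{ja}>0$, couple the $|P|$ distributions $\eta^p_{ja}/\mu_{ja}$ through their quantile functions.

> **Algorithm 1** Enumeration of price tables
>
> 1. Find the least integer $v\in[-n,n]$ for which $\mathcal L(\theta,v)$ is feasible for some table $\theta$, and take a solution.
> 2. Apply Fact 1 to the signatures, so that all but $d$ blocks use a single configuration.
> 3. Give each remaining block an arbitrary configuration, and return the options $x$ of the chosen configurations.

### 4.2. Budgeted uncertainty: approximation result

**Theorem 1.** *Let $m\ge1$ be fixed and let Assumptions 1 and 2 hold. Under budgeted uncertainty, for every $\varepsilon\in(0,1]$, an $(\varepsilon\Gamma+O(\varepsilon^{-m}))$-solution can be computed in time $2^{O(\varepsilon^{-m})}N^{O(1)}$.*

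*Proof:* Run Algorithm 1 with $q=\lceil(4m+5)/\varepsilon\rceil$. The running time follows from (8).

We first show that Step 1 finds $v\le\lceil v^*\rceil$. Let $x^*$ be optimal and let $v'=\lceil v^*\rceil$. Lemmas 1 and 2(i) give

$$A_{x^*}(\lambda)+B_{x^*}(\lambda)-\lambda^\top f^{v'}\le2\qquad\forall\lambda\in\Delta .$$

By Lemma 2(ii), for each $p\in P$,

$$\max_{\lambda\in\Delta}\big\{A_{x^*}(\lambda)-\lambda^\top f^{v'}-2\Gamma\|\lambda-p\|_1\big\}\le2-B_{x^*}(p).$$

Now $A_{x^*}(\lambda)$ is the minimum of $\lambda^\top z$ over $z\in\sum_j\operatorname{conv}W_j(x_j^*,0)$. By the minimax theorem, some $z^p$ in this set satisfies

$$\kappa_p(z^p-f^{v'})\le2-B_{x^*}(p).$$

Let $\theta$ be the table obtained by rounding $\theta_{x^*}$ up. Since $s_{ja}$ is nonincreasing in $\theta$,

$$\Gamma\theta_p+\sum_js_{jx_j^*}(p,\theta_p)\le B_{x^*}(p)+\Gamma/q .$$

Adding the last two inequalities gives (11), with $\mu$ the indicator vector of $x^*$. Thus $\mathcal L(\theta,v')$ is feasible.

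Next, consider the table $\theta$, the target $v$ and the decision $x$ produced by the algorithm. Let $(\hat z^p,\hat t^p)_p$ be the sum of the final signatures. Step 3 changes each coordinate by at most $2d$, so

$$\kappa_p(\hat z^p-f^v)+\Gamma\theta_p+\hat t^p\le2+\Gamma/q+4d\qquad\forall p\in P.$$

Given $\lambda\in\Delta$, take $p\in P$ within distance $(m+1)/q$. Since $\hat z^p\in\sum_jW_j(x_j,0)$,

$$A_x(\lambda)-\lambda^\top f^v\le\lambda^\top(\hat z^p-f^v)\le\kappa_p(\hat z^p-f^v)+2\Gamma(m+1)/q .$$

By Lemma 2(ii) and (6),

$$B_x(\lambda)\le\Gamma\theta_p+\hat t^p+2\Gamma(m+1)/q .$$

Lemma 2(i) now gives $D(x,v)\le(4m+5)\Gamma/q+4d+2$. Since $v\le v^*+1$, Lemma 1 gives

$$e(x,v^*)\le\varepsilon\Gamma+4d+m_0+3 ,$$

and $d=O(\varepsilon^{-m})$. ∎

**Corollary 1.** *Under the same assumptions, error $O\big(\Gamma/(\log N)^{1/m}+\Gamma^{m/(m+1)}\big)$ is achievable in polynomial time.*

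*Proof:* Take $\varepsilon=\max\{(\log_2N)^{-1/m},\Gamma^{-1/(m+1)}\}$. Then $\varepsilon^{-m}\le\log_2N$ and $\varepsilon^{-m}\le\varepsilon\Gamma$. ∎

**Example 2.** Consider Example 1 with a fixed number of knapsacks and a constant $\sigma$. By Theorem 1 and Proposition 1, we obtain a dispatch whose worst-case profit is within $O(\varepsilon\Gamma+\varepsilon^{-m})$ of the optimum, in units of the largest profit. No capacity is exceeded, and the bound does not depend on the number of items.

### 4.3. Independent uncertainty

**Theorem 2.** *Let $m\ge4$ be fixed and let Assumptions 1 and 2 hold. Under independent uncertainty, an $O(E(n,R))$-solution can be computed in polynomial time.*

*Proof:* Let $\Pi=\Delta_n$. Minimize $v\in[-n,n]$ over probability vectors $\mu_j$ on $X_j$, subject to

$$\sum_{j,a}\mu_{ja}\,\bar g_{ja}(\lambda)\le\lambda^\top f^v\qquad\forall\lambda\in\Pi.\tag{12}$$

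This linear program has polynomial size. By Lemma 1, its optimal value $v$ is at most $v^*$.

We round $\mu$ by repeated halving, following Lovász et al. (1986). Let $T$ be the least integer with $2^T\ge\sum_j|X_j|$. Replace each $\mu_j$ by the uniform distribution on a multiset of $2^T$ options, changing each probability by at most $2^{-T}$. The left side of (12) changes by at most $1$.

Suppose that all multisets have size $2^{i+1}$. Pair up their elements within each block, and associate with the pair $(a,a')$ of block $j$ the $R$-regular function $(\bar g_{ja}-\bar g_{ja'})/2$. Apply Lemma 4 to these $2^in$ functions. Keep $a$ if its pair has sign $+1$, and keep $a'$ otherwise. The multisets now have size $2^i$. By (7), the left side of (12) changes by at most

$$2^{-i}\,O\big(E(2^in,R)\big)=O\big(2^{-i/2}E(n,R)\big).$$

After the steps $i=T-1,\dots,0$, each block has a single option $x_j$, and the total change is $O(E(n,R))$.

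The function $G_x(\lambda)-\lambda^\top f^v$ is $2n$-Lipschitz, so passing from $\Pi$ to $\Delta$ adds at most $m_0$. Hence $D(x,v)=O(E(n,R))$, and Lemma 1 gives $e(x,v^*)\le e(x,v)=O(E(n,R))$. ∎

## 5. Matching lower bounds

### 5.1. From functions to instances

An affine function on $\Delta$ with values in $[-1,1]$ equals $\lambda^\top w$, where $w\in[-1,1]^{m+1}$ lists its values at the vertices. Any minimum of finitely many such functions can therefore serve as a function $g_{jar}$, with a finite set $W_j(a,r)$. To write such a block in the form (1)–(3), use binary recourse variables that select one of the listed columns. We may thus describe blocks by their functions.

Let $Q=\{\lambda\in\Delta:\lambda_i\le1/(m+1),\ i=1,\dots,m\}$. In the coordinates $(\lambda_1,\dots,\lambda_m)$, this set is a cube.

**Lemma 5.** *Consider $n_0$ blocks with functions $G_x$, in either uncertainty model, and let $\alpha\ge0$. They can be completed to an instance with $(2m+1)n_0$ blocks and margin $1/(2m+1)$ that has the following property. If some $x$ satisfies $G_x\le\alpha$ on $\Delta$, then every $\delta$-solution $x'$ satisfies $G_{x'}\le\alpha+m_0+\delta$ on $Q$.*

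*Proof:* Set $f_i=\alpha+m_0$ for all $i$. Add $2mn_0$ blocks, each with one option, one outcome and the set $\{0,(1,-1/m,\dots,-1/m)\}$. Using the second point in all of them leaves slack at least $n_0$ in every linking constraint, which gives the margin.

The function of an added block is $\min\{0,\lambda_0-\frac1m\sum_{i\ge1}\lambda_i\}$. It is nonpositive on $\Delta$ and zero on $Q$.

If $G_x\le\alpha$ on $\Delta$, then $D(x,\alpha+m_0)\le-m_0$ in the completed instance. By Lemma 1, $v^*\le\alpha+m_0$. A $\delta$-solution therefore satisfies $D(x',\alpha+m_0)\le e(x',\alpha+m_0)\le\delta$. Restricting this inequality to $Q$ proves the claim. ∎

A feasible decision with worst-case cost at most $v^*+\delta$ is a $\delta$-solution. The lower bounds below therefore also apply to the guarantees obtained through Proposition 1.

### 5.2. Budgeted uncertainty

The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$.

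**Theorem 3.** *Fix $m\ge1$ and $\beta\in(0,1)$. Consider budgeted instances with at most three options and two outcomes per block, unit weights $b_j(1)=1$, and margin $1/(2m+1)$.*

*(i) Unless P = NP, no polynomial algorithm has error $O(n^{1-\beta})$.*

*(ii) Under ETH, no algorithm has error $\varepsilon\Gamma+2^{o(\varepsilon^{-m})}$ and running time $2^{o(\varepsilon^{-m})}N^{O(1)}$, where $o(\cdot)$ refers to $\varepsilon\to0$.*

*(iii) Under ETH, no polynomial algorithm has error $o(1)\cdot\Gamma/(\log N)^{1/m}+O(\Gamma^{1-\beta})$, where $o(1)$ refers to $N\to\infty$.*

The reduction uses the multipliers to simulate machines whose load is the sum of their $\Gamma$ largest jobs. Loads of this kind are studied by Deng et al. (2023).

*Proof:* Take a 3-SAT formula with $\nu$ variables and $O(\nu^3)$ clauses, and let $\Gamma$ be even. Put

$$\rho=\frac1{4(m+1)\lceil(2\nu)^{1/m}\rceil}=\Theta(\nu^{-1/m}).$$

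Assign to each literal $\ell$ a site $p^\ell\in Q$, so that any two sites differ by at least $4\rho$ in one of the coordinates $1,\dots,m$. A grid provides such sites.

The option *go to $\ell$ with height $h$*, for $h\in\{1,2\}$, has the functions

$$g_{ja0}=0,\qquad g_{ja1}(\lambda)=h\rho-\max_{1\le i\le m}|\lambda_i-p_i^\ell| .$$

The second is a minimum of $2m$ affine functions with values in $[-1,1]$. Create the following blocks:

- for each variable, $\Gamma/2$ blocks that can go to either of its two literals with height $2$;
- for each clause, $3\Gamma$ blocks that can go to any of its literals with height $1$.

Given $x$, define the *load* of a literal as the sum of the $\Gamma$ largest heights sent to it, or of all of them if there are fewer. At any $\lambda$, the functions that are positive all belong to one site. Hence $\max_\Delta G_x$ equals $\rho$ times the largest load, and it is attained at a site, which lies in $Q$.

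Suppose that the formula is satisfiable. Send the blocks of each variable to its false literal, and the blocks of each clause to one of its true literals. Every load is then at most $\Gamma$, so $G_x\le\rho\Gamma$.

Conversely, any $x$ defines a truth assignment: for each variable, declare false one literal that receives at least $\Gamma/4$ of its blocks. Suppose that this assignment violates a clause. One of the literals of that clause receives at least $\Gamma$ clause blocks. Being false, it also receives at least $\Gamma/4$ blocks of height $2$. Its load is therefore at least $5\Gamma/4$.

Apply Lemma 5 with $\alpha=\rho\Gamma$. If the formula is satisfiable and

$$\delta+m_0<\rho\Gamma/4,\tag{13}$$

then every $\delta$-solution defines a satisfying assignment. An algorithm with such an error decides satisfiability. Both $n$ and $N$ lie between $\Gamma$ and $\Gamma\nu^{O(1)}$.

For (i), take $\Gamma=2\nu^C$, with a constant $C$ large enough in terms of $\beta$. The instance has polynomial size, and $\delta=O(n^{1-\beta})$ satisfies (13) for large $\nu$.

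For (ii) and (iii), fix any $c>0$ and take $\Gamma=2^{\lceil c\nu\rceil}$. In (ii), choose $\varepsilon=\rho/8$. Then $\varepsilon^{-m}=\Theta(\nu)$ and the error is $\rho\Gamma/8+2^{o(\nu)}$. In (iii), $\log_2N\ge c\nu$, so the error is $o(\rho\Gamma)$. In both cases (13) holds for large $\nu$.

We would thus solve 3-SAT in time $2^{C'c\nu+o(\nu)}$, where $C'$ does not depend on $c$. Since $c$ is arbitrary, this contradicts ETH. ∎

### 5.3. Independent uncertainty

We reduce from the set splitting problem that Charikar et al. (2011) used to prove hardness of discrepancy minimization.

**Fact 3** (Guruswami 2004, Charikar et al. 2011). *There are constants $K$ and $\beta_0>0$ with the following property. Let $\mathcal S$ be a family of $M$ four-element sets in which each element occurs at most $K$ times. For signs $x_j\in\{-1,1\}$, put $z_S=\sum_{j\in S}x_j$. It is NP-hard to distinguish the case where some $x$ makes all $z_S$ zero from the case where every $x$ leaves at least $\beta_0M$ of them nonzero.*

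We need functions on $\Delta$ that cannot cancel one another. Let $\Lambda(\tau)=\max\{0,\frac14-|\tau-\frac14|\}$, a tent supported on $[0,\frac12]$. The next lemma is proved in Appendix A.

**Lemma 6.** *Let $m\ge2$ and let*

$$F(u,\tau)=\sum_{s,b}\alpha_{sb}\,\Lambda(\tau-s^\top u-b),$$

*where $s\in\{0,\dots,q-1\}^{m-1}$, $b\in\{0,\dots,q-1\}$ and $\alpha_{sb}\in\mathbb R$. Then $|F(u,\tau)|=\Omega(\|\alpha\|_2/\sqrt q)$ for some $u\in[0,1]^{m-1}$ and $\tau\in[0,mq]$.*

**Theorem 4.** *Fix $m\ge4$. There is a constant $c>0$ such that, for every function $R(n)\ge2$ computable in time polynomial in $n$, it is NP-hard to compute a $cE(n,R(n))$-solution under independent uncertainty. This holds for instances with $n$ blocks, at most two options and $R(n)$ outcomes per block, and margin $1/(2m+1)$.*

*Proof:* Take a family $\mathcal S$ as in Fact 3. We may assume that it has at most $4M$ elements. Greedily give the sets colours $c_S\in\{0,\dots,4K-1\}$, so that intersecting sets have different colours.

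Let $q$ be the least power of two with $q^m\ge M$. Give each set a distinct label $(s_S,i_S)\in\{0,\dots,q-1\}^{m-1}\times\{0,\dots,q-1\}$. Put

$$n_0=4(6K+1)q^m,\qquad n=(2m+1)n_0,\qquad R=R(n).$$

If $R\ge7K$, let $k$ be the largest power of two not exceeding $\min\{R/(7K),q\}$. Otherwise let $k=1$. In both cases $k=\Theta(\min\{R,n^{1/m}\})$.

Let $U$ be the $q\times q$ block diagonal matrix whose blocks are Hadamard matrices of order $k$. Each row has $k$ nonzero entries, all $\pm1$, and $UU^\top=kI$.

*The functions.* Let $V=(m+2)q$, and use on $\Delta$ the coordinates

$$u=(m+1)(\lambda_1,\dots,\lambda_{m-1}),\qquad\tau=8KV(m+1)\lambda_m .$$

In these coordinates $Q=[0,1]^{m-1}\times[0,8KV]$. Define

$$F_S(u,\tau)=\sum_bU_{i_Sb}\,\Lambda(\tau-s_S^\top u-b),$$

$$\Theta_S(u,\tau)=F_S(u,\tau-2c_SV)-F_S(u,\tau-(2c_S+1)V),\qquad\varphi_j=\sum_{S\ni j}\Theta_S .$$

On $\Delta$ we have $0\le s_S^\top u\le(m+1)(q-1)$, so $F_S(u,\tau)$ vanishes unless $0<\tau<V$. Each colour therefore occupies its own two intervals of $\tau$-values, with opposite signs on them.

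We will build blocks for which

$$G_x=\zeta\sum_jx_j\varphi_j=\zeta\sum_Sz_S\Theta_S,\tag{14}$$

where $\zeta=c_1/q$ for a small constant $c_1>0$.

*The blocks.* The sets containing $j$ have different colours. Thus $\varphi_j$ is a signed sum of at most $2Kk$ tents with disjoint supports, whose order along the $\tau$-axis does not depend on $u$. It is 1-Lipschitz in $\tau$. It has breakpoints $\tau_1(u)\le\dots\le\tau_L(u)$, which are affine in $u$, with $L\le6Kk$. On the resulting pieces it equals affine functions $\ell_0,\dots,\ell_L$ of $(u,\tau)$. Therefore

$$\varphi_j=\max_{0\le i\le L}\ \min\big\{\ell_i,\ \ \ell_i+2(\tau-\tau_i),\ \ \ell_i+2(\tau_{i+1}-\tau)\big\},\tag{15}$$

where terms involving $\tau_0$ or $\tau_{L+1}$ are omitted. Indeed, the $i$-th minimum equals $\varphi_j$ on the $i$-th piece. Elsewhere it is at most $\varphi_j$, because $\ell_i$ and $\varphi_j$ are both 1-Lipschitz in $\tau$. The function $-\varphi_j$ has a representation of the same kind.

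If $R\ge7K$, then $L+1\le R$. Create one block per element $j$, with options $\pm1$. The outcomes of option $\pm1$ are the minima in the representation (15) of $\pm\varphi_j$, multiplied by $\zeta$.

If $R<7K$, then $L\le6K$. Write $\varphi_j=\sum_{i=1}^La_i(\tau-\tau_i)^+$, with $|a_i|\le2$. Then

$$\pm\varphi_j=-\sum_{i=1}^L(2\mp a_i)(\tau-\tau_i)^+\ +\ \sum_{i=1}^L2(\tau-\tau_i)^+ .$$

The first term is a minimum of $O(1)$ affine functions. It is realized by a block with options $\pm1$ and a single outcome. Each summand of the second term is a maximum of two affine functions. It is realized by a block with one option and two outcomes. Again multiply all functions by $\zeta$.

In both cases all the affine functions are $O(q)$ in absolute value on $\Delta$, so Assumption 2 holds when $c_1$ is small. We obtain (14) with at most $n_0$ blocks. Pad with zero blocks to reach $n_0$, and apply Lemma 5 with $\alpha=0$.

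*The gap.* If all $z_S$ vanish, then $G_x=0$ on $\Delta$.

Suppose instead that at least $\beta_0M$ of them are nonzero. Some colour $\bar c$ has $\sum_{S:c_S=\bar c}z_S^2\ge\beta_0M/(4K)$. Let $F=\sum_{S:c_S=\bar c}z_SF_S$. The labels are distinct and $UU^\top=kI$, so the coefficient vector of $F$ has squared norm $k\sum_{S:c_S=\bar c}z_S^2$. Lemma 6 gives a point with

$$|F(u,\tau)|=\Omega\big(\sqrt{kM/q}\big).$$

The points $(u,\tau+2\bar cV)$ and $(u,\tau+(2\bar c+1)V)$ lie in $Q$. At these points $G_x$ takes the values $\zeta F(u,\tau)$ and $-\zeta F(u,\tau)$. Since $M$, $q^m$ and $n$ have the same order,

$$\max_QG_x=\Omega\big(\sqrt{kM}\,q^{-3/2}\big)\ge c_2E(n,R)$$

for a constant $c_2>0$ that depends only on $m$.

Take $c=c_2/2$. Since $m\ge4$, we have $E(n,R)\to\infty$, so $m_0+cE(n,R)<c_2E(n,R)$ for large $n$. If all sets can be split, Lemma 5 shows that every $cE(n,R)$-solution leaves fewer than $\beta_0M$ of the $z_S$ nonzero. Counting them distinguishes the two cases of Fact 3. ∎

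## 6. Conclusions

We have given matching upper and lower approximation bounds for adjustable robust problems made of explicitly listed blocks and a fixed number of linking constraints. Under budgeted uncertainty, the scalar price of Bertsimas and Sim becomes a Lipschitz function of the multipliers. Under ETH, enumerating these functions is optimal up to a constant factor in the exponent. Under independent uncertainty with $m\ge4$, rounding a single linear program is optimal up to a constant factor, in both the number of blocks and the number of outcomes, unless P = NP.

Our bounds leave three cases unsettled: independent uncertainty with $m\le3$, budgets so small that the second term of Corollary 1 dominates, and budgets proportional to $n$ with a bounded number of outcomes. The lower bounds concern the general block model, and special cases such as the multiple knapsack problem may be easier. We have not tested the algorithms computationally.

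## References

Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1(3):225–245.

Beck J, Chen WWL (1987) *Irregularities of Distribution* (Cambridge University Press).

Bertsimas D, Sim M (2003) Robust discrete optimization and network flows. *Mathematical Programming* 98:49–71.

Bourgain J, Lindenstrauss J, Milman V (1989) Approximation of zonoids by zonotopes. *Acta Mathematica* 162:73–141.

Brinkop H, Chen H, Chen L, Jansen K, Zhang G (2025) Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.

Bronshtein EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16(5):852–853.

Chan TM (2006) Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry* 35:20–35.

Charikar M, Newman A, Nikolov A (2011) Tight hardness results for minimizing discrepancy. *Proceedings of SODA*, 1607–1614.

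Chassein A, Goerigk M, Kasperski A, Zieliński P (2018) On recoverable and two-stage robust selection problems with budgeted uncertainty. *European Journal of Operational Research* 265(2):423–436.

Deng S, Li J, Rabani Y (2023) Generalized unrelated machine scheduling problem. *Proceedings of SODA*.

Goerigk M, Lendl S, Wulf L (2022) On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Grüne C, Wulf L (2025) Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. *Proceedings of IPCO*, 256–269.

Guruswami V (2004) Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica* 38(3):451–469.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2):367–375.

Kämmerling N, Kurtz J (2020) Oracle-based algorithms for binary two-stage robust optimization. *Computational Optimization and Applications* 77(2):539–569.

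Kolmogorov AN, Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2):3–86.

Kronqvist J, Li B, Rolfes J (2023) A mixed-integer approximation of robust optimization problems with mixed-integer adjustments. arXiv:2302.13962.

Kurtz J (2024) Approximation guarantees for min-max-min robust optimization and $k$-adaptability under objective uncertainty. *SIAM Journal on Optimization* 34(2):2121–2149.

Lefebvre H, Malaguti E, Monaci M (2024) Adjustable robust optimization with discrete uncertainty. *INFORMS Journal on Computing* 36(1):78–96.

Levy A, Ramadas H, Rothvoss T (2017) Deterministic discrepancy minimization via the multiplicative weight update method. *Proceedings of IPCO*. arXiv:1611.08752.

Lovász L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7(2):151–160.

Lovett S, Meka R (2015) Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44(5):1573–1582.

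Matoušek J (1996) Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177:55–73.

Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Siegel JW (2023) Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Starr RM (1969) Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37(1):25–38.

Subramanyam A (2022) A Lagrangian dual method for two-stage robust optimization with binary uncertainties. *Optimization and Engineering* 23(4):1831–1871.

Vujanic R, Mohajerin Esfahani P, Goulart PJ, Mariéthoz S, Morari M (2016) A decomposition method for large scale MILPs, with performance guarantees and a power system application. *Automatica* 67:144–156.

## Appendix A: A lower bound for sums of tents

The argument is an instance of the Fourier method of discrepancy theory; see Beck and Chen (1987).

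*Proof of Lemma 6:* For $u\in[0,1]^{m-1}$, the function $F(u,\cdot)$ is supported in $[0,mq]$. Its Fourier transform is

$$\hat\Lambda(\omega)\sum_{s,b}\alpha_{sb}\exp\big(-2\pi\mathrm i\,\omega(s^\top u+b)\big).$$

For $\omega\in[1,2]$,

$$|\hat\Lambda(\omega)|=\frac{\sin^2(\pi\omega/4)}{(\pi\omega)^2}\ge\frac1{8\pi^2}.$$

Let $F^*$ be the maximum of $|F|$ on $[0,1]^{m-1}\times[0,mq]$. By Plancherel's identity,

$$mq\,(F^*)^2\ge\frac1{64\pi^4}\int_1^2\!\int_{[0,1]^{m-1}}\Big|\sum_{s,b}\alpha_{sb}\exp\big(-2\pi\mathrm i\,\omega(s^\top u+b)\big)\Big|^2du\,d\omega .$$

In the inner integral, substitute $u'=\omega u$ and restrict $u'$ to $[0,1]^{m-1}$. The exponentials with distinct integer vectors $s$ are orthonormal on this cube. The inner integral is therefore at least

$$2^{1-m}\sum_s\Big|\sum_b\alpha_{sb}\exp(-2\pi\mathrm i\,\omega b)\Big|^2 .$$

The exponentials with distinct integers $b$ are orthonormal on $[1,2]$. Integrating over $\omega$ gives

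$$mq\,(F^*)^2\ge\frac{2^{1-m}}{64\pi^4}\,\|\alpha\|_2^2 ,$$

which proves the lemma. ∎
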